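# Cooperative Cruise Fault Tolerant Control with State Constraints and One Surviving Actuator per Train

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies cooperative cruise control of multi-carriage trains whose actuators may fail completely, at unknown places and at finitely many unknown instants. The couplers are damped, the running resistance of a failed carriage is monotone, the measurements are exact, and the actuators do not saturate. A distributed controller with time-varying gains is designed without plant parameters, fault models or fault diagnosis. It keeps the position and velocity differences of adjacent trains in prescribed ranges, from every initial state in those ranges, provided that each train retains one working actuator. For bounded faults and a reference with bounded velocity, acceleration and jerk, a single choice of gains also keeps the delivered inputs bounded. With these gains, the inter-train errors converge exponentially if the head actuators work, and so do the coupler errors if all actuators work. With bounded effort, none of the three actuation conditions can be relaxed, even for one train whose controller knows the faults.

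## 1. Introduction

Cooperative cruise control allows high-speed trains (HSTs) to follow one another closely. Each train must converge to a prescribed distance behind its predecessor, and the position and velocity differences must stay in safe ranges on the way. Both tasks have to survive actuator faults.

Fault tolerant designs for physically coupled vehicles include Song and Song (2011) and Wang et al. (2016). For virtually coupled trains with faults and saturation, Ji and Hao (2025) obtained convergence to a residual set. The starting point of this paper is the main theorem of Zhang and Chen (2022), which gives asymptotic tracking together with both constraints for a third-order multi-particle model. It requires exact plant parameters, additive faults generated by a known linear system, and initial errors in a proper subset of the safe region. It also requires every actuator to respond fully to its command.

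Model knowledge can be avoided by funnel control and prescribed performance control; see Ilchmann et al. (2002) and Bechlioulis and Rovithakis (2014). Lee and Trenn (2019) and Berger et al. (2021) obtained asymptotic tracking through unbounded time-varying gains. Gkesoulis et al. (2026) obtained it for twice differentiable uncertainties, using the full state and sufficiently large gains. Schaa and Berger (2026) replaced output derivatives by an input filter, for error bounds that do not shrink to zero. These results assume a known relative degree and an input gain that does not vanish. In the platoon controllers of Berger and Besselink (2024) and Trakas et al. (2026), the latter of which handles saturation, each vehicle is a single actuated mass.

Complete failures have been combined with transient bounds by Wang and Wen (2010) and Berger (2019), for redundant actuators that preserve the relative degree. The redundancy in a train is of another kind. The relative degree from the command of the $j$-th carriage to the velocity of the head is $j+1$, so a failure can change it by an unknown amount. The disturbances in front of the surviving actuator then become unmatched, and the carriages behind it form uncontrolled internal dynamics. Mao et al. (2021) studied an underactuated train model in which the positions of the motors are known.

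To our knowledge, the constrained cooperative problem has not been solved when an unknown set of carriages loses actuation. Under Assumptions 1–3 below, with exact measurements and no saturation, this paper makes three contributions.

1. Both constraints are guaranteed from the whole safe region when each train has at least one working actuator. The controller does not know which one it is, and it has one state per carriage.

2. The tracking conclusions of Zhang and Chen (2022) are obtained without plant parameters or a fault model, and under loss of effectiveness, by means of a growing gain. With a second growing gain, the inter-train errors converge even if only one actuator per train survives, although the effort may then be unbounded.

3. For bounded faults and reference derivatives, three levels of performance are attained with bounded effort by one controller. The actuation condition for each level is shown to be necessary for a train following a constant-speed reference.

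Section 2 gives the model, three lemmas and the objectives. The input filter and the controller are constructed in Sections 3 and 4. Section 5 proves the necessity results, and Section 6 closes the paper.

## 2. Problem Formulation and Preliminaries

### 2.1 Modeling

There are $N\ge1$ trains, and train $i$ has $M_i\ge 1$ carriages. Carriage $(i,j)$ has position $x_{ij}$, velocity $v_{ij}$, traction/braking force $\tau_{ij}$ and command $\varpi_{ij}$. Its dynamics are

$$
\begin{aligned}
\dot x_{ij}&=v_{ij},\\
m_{ij}\dot v_{ij}&=\tau_{ij}+F_{ij}-F_{i(j+1)}-m_{ij}R_{ij}(v_{ij}),\\
\dot\tau_{ij}&=-r_{ij}\tau_{ij}+\lambda_{ij}(t)\varpi_{ij}+f_{ij}(t).
\end{aligned}\tag{1}
$$

With $d_p$ the nominal carriage spacing, the coupler deflections and forces are

$$
y_{ij}=x_{i(j-1)}-x_{ij}-d_p,\qquad F_{ij}=a_{ij}y_{ij}+b_{ij}\dot y_{ij},\qquad 2\le j\le M_i,\tag{2}
$$

and $F_{i1}=F_{i(M_i+1)}=0$. The positive constants $m_{ij},r_{ij},a_{ij},b_{ij}$, the resistance $R_{ij}$, the effectiveness $\lambda_{ij}$ and the additive fault $f_{ij}$ are all unknown. We call $\lambda_{ij}\varpi_{ij}$ the *delivered input*.

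**Assumption 1.** Each $f_{ij}$ is measurable and bounded on bounded intervals. Finitely many instants divide $[0,\infty)$ into *fault intervals*, each closed on the left. On each fault interval, each actuator is either

- *dead*: $\lambda_{ij}\equiv0$; or
- *live*: $\lambda_{ij}$ is positive and $C^2$, and $\lambda_{ij}$, $1/\lambda_{ij}$, $\dot\lambda_{ij}$, $\ddot\lambda_{ij}$ are bounded.

An actuator is *eventually live* if it is live on the last fault interval.

**Assumption 2.** Each $R_{ij}$ is $C^1$ and has at most polynomial growth. It is nondecreasing if actuator $(i,j)$ is ever dead.

**Assumption 3.** On each fault interval, every train has at least one live actuator.

**Example 2.1.** The model of Zhang and Chen (2022) has $\lambda_{ij}\equiv1$, $R_{ij}(v)=c_0+c_1v+c_2v^2$, and $f_{ij}$ equal to the output of a known autonomous linear system. It satisfies Assumptions 1–3. For a carriage that may fail completely, one takes $R_{ij}(v)=c_0+c_1v+c_2v|v|$ with $c_1,c_2\ge0$, which is the same formula for forward motion. A dead actuator with $f_{ij}=0$ describes a motor that has been cut out. With $f_{ij}$ constant, it describes a stuck motor or a dragging brake. Actuators may recover, and the survivor may change from one fault interval to the next.

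### 2.2 Preliminary Manipulation

The index $i$ is dropped when one train is considered. Estimates are made on an interval $[t_0,T]$ on which the solution exists, contained in a fault interval that starts at $t_0$. The supremum norm over $[t_0,T]$ is denoted by $\|\cdot\|$. Positive constants $c,C$ may change from line to line. They may depend on the plant, the design and the state at $t_0$, but never on $T$.

For quantities $A\ge0$ and $X\ge2$ that depend on $T$, write

$$A\preceq X\quad\text{if}\quad A\le X^C\ \text{ for some }C.$$

This relation is transitive. Sums, products and constant multiples of quantities that are $\preceq X$ are again $\preceq X$.

**Lemma 1.** Let $k$ be continuous, odd and increasing. Let $s$ be absolutely continuous with $\dot s=\alpha(t)[\delta(t)-k(s)]$ almost everywhere, where $\alpha\ge0$. Then $\|k(s)\|\le\max\{|k(s(t_0))|,\|\delta\|\}$.

*Proof.* On any interval where $k(s)$ exceeds this maximum, $\dot s\le0$. Hence $k(s)$ cannot rise above it. The lower bound is symmetric. ∎

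**Lemma 2.** If $X\ge2$, $Z\ge0$ and $e^Z\preceq X+Z$, then $e^Z\preceq X$.

*Proof.* One has $e^Z\le X^C(1+Z)^C\le C'X^Ce^{Z/2}$. Divide by $e^{Z/2}$ and square. ∎

The next lemma bounds a string of dead carriages by the velocity of the carriage that tows it. It does not involve the acceleration of that carriage.

**Lemma 3.** Under Assumptions 1 and 2, suppose that carriages $J+1,\dots,M$ are dead, where $1\le J<M$. Let $U=2+\|v_J\|+\sum_{k>J}\|f_k\|$. Then

$$\|y_k\|,\ \|\dot y_k\|,\ \|v_k\|,\ \|\dot v_k\|,\ \|\tau_k\|\preceq U,\qquad k>J.$$

*Proof.* Lemma 1 gives $\|\tau_k\|\le CU$. Let $\mathbf v=(v_k)_{k>J}$ and $\mathbf p=(p_k)_{k>J}$, where $p_k=-\sum_{l=J+1}^ky_l$. Define the invertible matrix $Q$ by $(Q\mathbf p)_k=p_k-p_{k-1}$, with $p_J=0$. The matrices

$$\mathsf M=\operatorname{diag}(m_k),\qquad \mathsf A=Q^T\operatorname{diag}(a_k)Q,\qquad \mathsf B=Q^T\operatorname{diag}(b_k)Q$$

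are positive definite, and (1) becomes

$$\dot{\mathbf p}=\mathbf v-v_J\mathbf 1,\qquad \mathsf M\dot{\mathbf v}=-\mathsf A\mathbf p-\mathsf B\mathbf v-\mathbf n+\mathbf d .$$

Here $n_k=m_k(R_k(v_k)-R_k(0))$ and $d_k=\tau_k-m_kR_k(0)+(\mathsf B\mathbf 1)_kv_J$. Thus $v_kn_k\ge0$ and $\|\mathbf d\|\le CU$.

Fix $T$ and a number $L\ge U$, and put $\mathbf s=L\mathbf p/\sqrt{L^2+|\mathbf p|^2}$. Then

$$|\mathbf s|\le\min\{L,|\mathbf p|\},\qquad|\dot{\mathbf s}|\le|\dot{\mathbf p}|\le|\mathbf v|+CU,\qquad \mathbf s^T\mathsf A\mathbf p\ge cL(|\mathbf p|-L).$$

Consider

$$W=\tfrac12\mathbf v^T\mathsf M\mathbf v+\tfrac12\mathbf p^T\mathsf A\mathbf p+\nu\,\mathbf s^T\mathsf M\mathbf v .$$

Choose $\nu\in(0,1]$, independently of $L$, so small that $W$ lies between two positive multiples of $|\mathbf v|^2+|\mathbf p|^2$ and $2\nu\max_k m_k$ is at most the least eigenvalue of $\mathsf B$. Differentiation gives

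$$
\dot W=-\mathbf v^T\mathsf B\mathbf v-\nu\mathbf s^T\mathsf A\mathbf p-v_J\mathbf 1^T\mathsf A\mathbf p+(\mathbf v+\nu\mathbf s)^T(\mathbf d-\mathbf n)-\nu\mathbf s^T\mathsf B\mathbf v+\nu\mathbf v^T\mathsf M\dot{\mathbf s}.
$$

The term $-(v_k+\nu s_k)n_k$ is nonpositive if $|v_k|\ge L$. Otherwise it is at most $L^C$, by polynomial growth. Young's inequality therefore yields

$$\dot W\le-c|\mathbf v|^2-cL|\mathbf p|+C_1U|\mathbf p|+L^C,$$

with constants independent of $L$ and $T$. Taking $L=(1+C_1/c)U$ gives $\dot W\le-c(|\mathbf v|^2+|\mathbf p|)+U^C$. So $\dot W<0$ whenever $W$ exceeds a fixed power of $U$. Since $W(t_0)\le C$, it follows that $\|\mathbf v\|,\|\mathbf p\|\preceq U$. The other bounds follow from (1) and (2). ∎

### 2.3 Objectives

The reference satisfies $\dot x_0=v_0$, $\dot v_0=w_0$, $\dot w_0=u_0$, and it acts as the tail of a virtual train $0$. With $d_s$ the desired distance between trains, let

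$$\tilde x_i=x_{(i-1)M_{i-1}}-x_{i1}-d_s,\qquad \tilde v_i=\dot{\tilde x}_i .$$

Given positive numbers $\rho_1,\rho_2,\sigma_1,\sigma_2$, the requirements of Zhang and Chen (2022) are the following.

- **R1:** $y_{ij}(t)\to0$ and $\dot y_{ij}(t)\to0$.
- **R2:** $-\rho_2<\tilde x_i(t)<\rho_1$ for all $t\ge0$, and $\tilde x_i(t)\to0$.
- **R3:** $-\sigma_2<\tilde v_i(t)<\sigma_1$ for all $t\ge0$, and $\tilde v_i(t)\to0$.

Two more are used to describe operation after a failure.

- **R0 (safety):** the inequalities in R2 and R3 hold for all $t\ge0$.
- **R4 (bounded effort):** all $v_{ij}$, $y_{ij}$, $\tau_{ij}$ and $\lambda_{ij}\varpi_{ij}$ are bounded on $[0,\infty)$.

We say that the *data are bounded* if $v_0,w_0,u_0$ and all $f_{ij}$ are bounded. The bounds need not be known.

**Remark 2.1.** A head carriage measures $\tilde x_i,\tilde v_i$, and every other carriage measures $y_{ij},\dot y_{ij}$. No force or acceleration is measured. The faults affect only actuators, so a dead carriage continues to measure and communicate.

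## 3. Filter Design

The actuator lag is handled by a scalar filter in place of a state-fault observer. It is a variant, with a time-varying rate, of the input filter in Schaa and Berger (2026).

Let $\kappa(t)\ge1$ be a $C^1$ gain, and let $q_{ij}$ be a $C^1$ force request, which is specified in Section 4. With $\beta(s)=s/(1-s^2)$ on $(-1,1)$, set

$$
\begin{aligned}
\varepsilon_{ij}&=q_{ij}-\xi_{ij},\\
\dot\xi_{ij}&=\kappa\,\beta(\varepsilon_{ij}),\qquad \xi_{ij}(0)=q_{ij}(0),\\
\varpi_{ij}&=\xi_{ij}+\kappa\,\beta(\varepsilon_{ij}).
\end{aligned}\tag{3}
$$

The following estimates hold for any request.

**Theorem 1.** Under Assumption 1, every solution of (1) and (3) with $|\varepsilon_j|<1$ on $[t_0,T]$ satisfies

$$\|\beta(\varepsilon_j)\|\le C+\|\dot q_j/\kappa\|.\tag{4}$$

If actuator $j$ is live, it also satisfies

$$\|\tau_j-\lambda_jq_j\|\le C\big(1+\|v_j\|+\|R_j(v_j)\|+\|F_j\|+\|F_{j+1}\|+\|f_j\|\big).\tag{5}$$

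*Proof.* Lemma 1 applied to $\dot\varepsilon_j=\kappa[\dot q_j/\kappa-\beta(\varepsilon_j)]$ gives (4).

For (5), let $\eta=\tau_j/\lambda_j-\xi_j$ and $\chi=(1-r_j-\dot\lambda_j/\lambda_j)/\lambda_j$. Both $\chi$ and $\dot\chi$ are bounded. Since $\varpi_j=\xi_j+\dot\xi_j$,

$$\dot\eta=-\eta+\chi\tau_j+f_j/\lambda_j .$$

By (1), the variable $\omega=\eta-\chi m_jv_j$ satisfies

$$\dot\omega=-\omega-(\chi+\dot\chi)m_jv_j+\chi\big(F_{j+1}-F_j+m_jR_j(v_j)\big)+f_j/\lambda_j .$$

Lemma 1 bounds $\|\omega\|$, and hence $\|\eta\|$, by the right side of (5). Finally, $\tau_j-\lambda_jq_j=\lambda_j(\eta-\varepsilon_j)$. ∎

## 4. Controller Design

Define the barrier functions

$$\phi(s)=\frac{s}{(1-s/\rho_1)(1+s/\rho_2)},\qquad\psi(s)=\frac{s}{(1-s/\sigma_1)(1+s/\sigma_2)}$$

on $(-\rho_2,\rho_1)$ and $(-\sigma_2,\sigma_1)$, respectively. One computes

$$\phi'(s)=\frac{1+s^2/(\rho_1\rho_2)}{(1-s/\rho_1)^2(1+s/\rho_2)^2},$$

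and similarly for $\psi$. So both functions are increasing bijections onto $\mathbb R$, and

$$c\le\phi'\le C(1+\phi^2),\qquad c\le\psi'\le C(1+\psi^2).\tag{6}$$

Choose a constant $\mu>0$ and nondecreasing $C^1$ functions $\kappa,\gamma:[0,\infty)\to[1,\infty)$. The controller consists of (3) and

$$
\begin{aligned}
z_{i1}&=\gamma(t)\,[\phi(\tilde x_i)+\psi(\tilde v_i)],\\
z_{ij}&=\dot y_{ij}+y_{ij}+\mu\sinh z_{i(j-1)},\qquad j\ge2,\\
q_{ij}&=\kappa(t)\sinh(2z_{ij}).
\end{aligned}\tag{7}
$$

All signals are expressed as numbers in an arbitrary fixed system of units.

The error $z_{ij}$ is corrected through two channels. The request $q_{ij}$ goes to the carriage's own actuator. At the same time, the term $\mu\sinh z_{ij}$ asks the next carriage to push or pull through the coupler. If the actuator is live, $\sinh 2z$ dominates $\sinh z$ for large errors. If it is dead, the coupler channel remains.

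Nesting errors without differentiating virtual controls follows Bechlioulis and Rovithakis (2014), and the growing gain follows Lee and Trenn (2019). Here the coupler errors carry no barriers, since a dead tail could not respect them. Exponential growth of the feedback takes their place.

The size of the external signals is measured by

$$D(t)=2+\sup_{0\le s\le t}\Big(|v_0|+|w_0|+\sum_{i,j}|f_{ij}|+\gamma+\dot\gamma+\frac{\dot\kappa}{\kappa}\Big)(s).$$

This function appears only in the analysis.

**Theorem 2.** Let Assumptions 1–3 hold, and apply the controller (3), (7) to the system (1). Suppose that

$$-\rho_2<\tilde x_i(0)<\rho_1,\qquad-\sigma_2<\tilde v_i(0)<\sigma_1,\qquad i=1,\dots,N.\tag{8}$$

**(i)** The closed loop has a unique solution on $[0,\infty)$, and R0 holds. There is a constant $C$, independent of $t$, such that

$$|v_{ij}(t)|,\ |y_{ij}(t)|,\ |\tau_{ij}(t)|\le D(t)^C,\qquad|\lambda_{ij}(t)\varpi_{ij}(t)|\le\kappa(t)D(t)^C.\tag{9}$$

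**(ii)** Suppose that $\ln D=o(\ln\kappa)$ as $t\to\infty$. Then R2 and R3 hold for each train whose head actuator is eventually live. R1 holds for each coupler between two eventually live carriages.

**(iii)** Suppose that $\ln D=o(\gamma)$ as $t\to\infty$. Then R2 and R3 hold for every train.

**(iv)** Suppose that the data are bounded, $\gamma\equiv1$, and $\dot\kappa/\kappa$ is bounded. Then R4 holds. If moreover $\kappa(t)=e^{\ell t}$ with $\ell>0$, then (ii) applies and the convergence is exponential.

*Proof.* A train does not affect those ahead of it, so we argue by induction on $i$. Let $v_p$ be the velocity of the predecessor's tail. Assume that $v_p$ is $C^1$ on $[0,\infty)$ and that $|v_p|+|\dot v_p|\le D^C$. This is true for the reference.

Consider a fault interval $[t_0,t_1)$, with $t_1\le\infty$. Start in the open domain where the inequalities of R0 hold and all $|\varepsilon_j|<1$. At $t_0=0$, this is ensured by (3) and (8). On this domain the vector field is locally Lipschitz in the state, and measurable and locally bounded in $t$. Hence there is a unique maximal solution on some $[t_0,t^*)$ with $t^*\le t_1$.

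Let $J$ be the rearmost live carriage. For $T<t^*$, write $D=D(T)$ and

$$Z_j=\|z_j\|,\qquad P_j=D+Z_j\quad(1\le j\le J),\qquad P_{J+1}=D .$$

Parts (a) and (b) show that $P_1\preceq P_2\preceq\dots\preceq P_{J+1}$. Parts (c)–(e) deduce the assertions.

**(a) Error dynamics.** Differentiating (7) gives

$$\dot z_j=g_j(h_j-\dot v_j),\tag{10}$$

where

$$
\begin{aligned}
g_1&=\gamma\psi'(\tilde v),& h_1&=\dot v_p+\frac{\gamma\phi'(\tilde x)\tilde v+\dot\gamma[\phi(\tilde x)+\psi(\tilde v)]}{g_1},\\
g_j&=1,& h_j&=\dot v_{j-1}+\dot y_j+\mu\cosh(z_{j-1})\dot z_{j-1},\qquad j\ge2 .
\end{aligned}
$$

By (6), $g_j\ge c$. We shall prove the following statement for $j=1,\dots,J$:

$$\|v_j\|,\ \|F_j\|,\ \|g_j\|,\ \|h_j\|\preceq P_j.\tag{$H_j$}$$

For the head, the identity $\psi(\tilde v)=z_1/\gamma-\phi(\tilde x)$ gives

$$\frac{d}{dt}\phi(\tilde x)=\alpha\Big[\frac{z_1}{\gamma}-\phi(\tilde x)\Big],\qquad\alpha=\phi'(\tilde x)\Big(1-\frac{\tilde v}{\sigma_1}\Big)\Big(1+\frac{\tilde v}{\sigma_2}\Big)>0.\tag{11}$$

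By Lemma 1,

$$\|\phi(\tilde x)\|+\|\psi(\tilde v)\|\le C+3\|z_1/\gamma\|\le C+3Z_1.\tag{12}$$

Together with (6), $F_1=0$ and $v_1=v_p-\tilde v$, this proves $(H_1)$.

**(b) Propagation along the train.** Assume $(H_j)$ for some $j\le J$. By (1) and (10),

$$\dot z_j=\frac{g_j}{m_j}\big(F_{j+1}-\tau_j+\delta_j\big),\qquad\|\delta_j\|\preceq P_j,\tag{13}$$

where $\delta_j=m_jh_j-F_j+m_jR_j(v_j)$.

If $j<J$, Lemma 1 applied to $\dot y_{j+1}=-y_{j+1}+z_{j+1}-\mu\sinh z_j$ gives

$$\|y_{j+1}\|+\|\dot y_{j+1}\|+\|F_{j+1}\|\le C\big(Z_{j+1}+e^{Z_j}\big).\tag{14}$$

If $j=J$, then either $J=M$ and $F_{J+1}=0$, or Lemma 3 applies. In both cases

$$\|F_{J+1}\|\preceq P_J.\tag{15}$$

We claim that

$$e^{Z_j}\preceq P_{j+1}+Z_j.\tag{16}$$

*Case 1: actuator $j$ is dead.* Then $j<J$ and $\|\tau_j\|\le CD$. Write $a=a_{j+1}$ and $b=b_{j+1}$. The variable $\omega=by_{j+1}+m_jv_j$ satisfies

$$\dot\omega=-\frac ab\,\omega+\frac ab\,m_jv_j+\tau_j+F_j-m_jR_j(v_j).$$

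Lemma 1 and $(H_j)$ give $\|\omega\|\preceq P_j$, and hence $\|y_{j+1}\|\preceq P_j$. By (2) and (7),

$$F_{j+1}=bz_{j+1}-b\mu\sinh z_j+(a-b)y_{j+1}.$$

Thus (13) becomes

$$\dot z_j=\frac{g_j}{m_j}\big[bz_{j+1}+(a-b)y_{j+1}-\tau_j+\delta_j-b\mu\sinh z_j\big].$$

Lemma 1 yields $\sinh Z_j\le CZ_{j+1}+P_j^C$, which implies (16).

*Case 2: actuator $j$ is live.* From (7),

$$\dot q_j=2\kappa\cosh(2z_j)\Big[\dot z_j+\frac{\dot\kappa}{2\kappa}\tanh(2z_j)\Big].\tag{17}$$

Substituting (13) gives

$$\dot q_j=\frac{2\kappa\cosh(2z_j)g_j\lambda_j}{m_j}\,(\delta_j^*-q_j),$$

where

$$\delta_j^*=\frac1{\lambda_j}\Big[F_{j+1}+\delta_j-(\tau_j-\lambda_jq_j)+\frac{m_j\dot\kappa}{2g_j\kappa}\tanh(2z_j)\Big].$$

By (5) and $(H_j)$, $\|\delta^*_j\|\le P_j^C+C\|F_{j+1}\|$. Lemma 1 and (5) then give

$$\|q_j\|+\|\tau_j\|\le P_j^C+C\|F_{j+1}\|.\tag{18}$$

Since $\kappa\ge1$, one has $e^{2Z_j}\le1+2\|q_j\|$. For $j=J$, (16) now follows from (15). For $j<J$, (14) gives

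$$e^{2Z_j}\le P_j^C+CZ_{j+1}+Ce^{Z_j}.$$

The last term is at most $\frac12e^{2Z_j}+\frac12C^2$, so (16) holds again.

By Lemma 2, (16) implies $e^{Z_j}\preceq P_{j+1}$, and therefore $P_j\preceq P_{j+1}$. Next, (14) or (15) gives $\|F_{j+1}\|\preceq P_{j+1}$. Using the bound on $\tau_j$ from the relevant case, then (1), and then (10), we obtain

$$\|\tau_j\|,\ \|\dot v_j\|,\ \|\dot z_j\|\preceq P_{j+1}.$$

If actuator $j$ is live, (18) also gives $\|q_j\|\preceq P_{j+1}$.

For $j<J$, these bounds, (14), the identity $v_{j+1}=v_j-\dot y_{j+1}$ and the formula for $h_{j+1}$ prove $(H_{j+1})$. The induction ends with $P_1\preceq\dots\preceq P_{J+1}=D$. Including the carriages behind $J$ by Lemma 3, we have

$$
\begin{aligned}
\|v_j\|,\ \|\dot v_j\|,\ \|\tau_j\|&\preceq D&&(1\le j\le M),\\
\|y_j\|,\ \|\dot y_j\|&\preceq D&&(2\le j\le M),\\
e^{Z_j},\ \|\dot z_j\|&\preceq D&&(j\le J),\\
\|q_j\|&\preceq D&&(j\text{ live}).
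\end{aligned}\tag{19}
$$

**(c) Proof of (i).** Suppose that $t^*<\infty$. Then the bounds (19) are uniform on $[t_0,t^*)$. By (12), $(\tilde x,\tilde v)$ stays in a compact subset of the safe rectangle. For $j>J$, the recursions (7) and (10) show that $z_j$ and $\dot z_j$ are bounded as well. Hence every $q_j$ and $\dot q_j$ is bounded. So every $\xi_j$ is bounded, and (4) keeps every $\varepsilon_j$ away from $\pm1$.

The solution therefore remains in a compact subset of the domain and has a limit in it at $t^*$. By maximality $t^*=t_1$, and the argument restarts on the next fault interval. This proves global existence and R0.

For a live actuator, (17) and (19) give $\|\dot q_j/\kappa\|\preceq D$. By (4),

$$\|\beta(\varepsilon_j)\|\preceq D.\tag{20}$$

Then (3) gives $|\varpi_j(T)|\le\kappa(T)D(T)^C$. For a dead actuator the delivered input is zero. There are finitely many fault intervals, so (9) follows. The first line of (19) with $j=M$ is the induction hypothesis for the next train.

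**(d) Proof of (ii) and (iii).** On the last fault interval, (19) and $|\sinh 2z|\ge2|z|$ give

$$|z_j(t)|\le\frac{D(t)^C}{\kappa(t)}\quad(j\text{ live}),\qquad\frac{|z_1(t)|}{\gamma(t)}\le\frac{C\ln D(t)}{\gamma(t)}.\tag{21}$$

Thus $z_1/\gamma\to0$, both in (ii) with a live head and in (iii). The first inequality in (12) then confines $(\tilde x,\tilde v)$ to a compact subset of the rectangle for all time. Hence $\alpha\ge c$ in (11), which gives $\phi(\tilde x)\to0$ and then $\psi(\tilde v)\to0$. This proves R2 and R3.

If carriages $j-1$ and $j$ are eventually live in (ii), then

$$\dot y_j+y_j=z_j-\mu\sinh z_{j-1}\to0,\tag{22}$$

which proves R1 for that coupler.

**(e) Proof of (iv).** Now $D$ is bounded, so all the bounds in (19) and (20) are uniform in time. Only the delivered inputs remain to be bounded. If $\kappa$ is bounded, this follows from (9). Assume therefore that $\kappa\to\infty$. By (9), it suffices to work on the last fault interval. Derivatives below are taken almost everywhere.

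Add to the induction over trains the hypothesis that $\ddot v_p$ is bounded, which holds for the reference. Differentiating (1) gives

$$m_j\ddot v_j=\lambda_j\varpi_j+O(1).\tag{23}$$

We show successively for $j=1,\dots,J$ that $\lambda_j\varpi_j$, $\ddot v_j$ and $\ddot z_j$ are bounded. At step $j$, the functions $g_j,\dot g_j,h_j,\dot h_j$ are bounded. For $j=1$, this follows from (12), (19) and the bound on $\ddot v_p$. For $j\ge2$, it follows from (19) and the preceding step. Hence (10) and (23) give

$$\ddot z_j=-G\varpi_j+O(1),\qquad G=g_j\lambda_j/m_j.\tag{24}$$

If actuator $j$ is dead, the step is complete.

Suppose that it is live. Then $c\le G\le C$ and $\dot G$ is bounded. Write $\zeta=\dot z_j$, $\varepsilon=\varepsilon_j$ and $\beta=\beta(\varepsilon_j)$. The signals $\zeta,\beta,q_j,\xi_j$ are bounded, and in particular $|\varepsilon|\le|\beta|\le C|\varepsilon|$. Moreover,

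$$\kappa\cosh(2z_j)=\sqrt{\kappa^2+q_j^2}=\kappa+O(1).$$

Equations (3), (17) and (24) become

$$\dot\zeta=-\kappa G\beta+O(1),\qquad\dot\varepsilon=\kappa(2\zeta-\beta)+O(1).$$

Consider

$$V=\frac{\zeta^2}{G}+\int_0^\varepsilon\beta(s)\,ds-\nu\zeta\varepsilon .$$

For small $\nu>0$, $V$ lies between two positive multiples of $\zeta^2+\varepsilon^2$ along the solution. Its derivative is

$$\dot V=-\kappa\big[\beta^2-\nu G\beta\varepsilon+2\nu\zeta^2-\nu\zeta\beta\big]+O(|\zeta|+|\varepsilon|),$$

where the remainder includes $-\dot G\zeta^2/G^2$ because $\zeta$ is bounded.

One has $0\le\beta\varepsilon\le\beta^2$ and $|\zeta\beta|\le\zeta^2+\beta^2/4$. So the bracket is at least $\beta^2/2+\nu\zeta^2$ if $\nu(\sup G+1/4)\le1/2$. Young's inequality gives $\dot V\le-c\kappa V+C/\kappa$, and thus

$$\frac d{dt}(\kappa^2V)\le\Big(\frac{2\dot\kappa}{\kappa}-c\kappa\Big)\kappa^2V+C\kappa .$$

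For large $t$, the right side is at most $\kappa(C-\frac c2\kappa^2V)$. Hence $\kappa^2V$ is bounded, and so are $\kappa\beta$ and $\varpi_j=\xi_j+\kappa\beta$. Equations (23) and (24) complete the step.

For $j>J$ the delivered input is zero. By (23), $\ddot v_M$ is bounded, which is the added hypothesis for the next train. This proves R4.

Finally, let $\kappa=e^{\ell t}$. The first bound in (21) then decays exponentially. Equations (11) and (22) pass exponential decay on to the errors in (ii). ∎

**Remark 4.1 (Choice of gains).** For bounded data, $\gamma\equiv1$ together with $\kappa=1+t$ or $\kappa=e^{\ell t}$ satisfies (ii) and (iv). If $v_0$, $w_0$ and the faults grow at most exponentially, at unknown rates, then $\kappa=e^{t^2}$ and $\gamma=1+t^2$ satisfy (ii) and (iii).

For bounded data one can also take $\kappa\equiv1$ and let $\gamma\to\infty$ with $\dot\gamma$ bounded. Then (iii) applies, and the bounds (9) are polynomial in $\gamma$. So one live actuator per train achieves R2 and R3 with an effort that grows as slowly as desired.

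**Remark 4.2 (Comparison).** Theorem 2 gives R1–R3 in every instance of the main theorem of Zhang and Chen (2022). To see this, let $\Gamma\ge1$ be a continuous nondecreasing bound on $|v_0|+|w_0|$ for the given reference, and put

$$\Lambda(t)=\Big(\int_t^\infty\frac{e^{-s}}{\Gamma(s)}\,ds\Big)^{-1}.$$

Then $\Lambda\ge e^t\Gamma$ and $0\le\dot\Lambda\le\Lambda^2$. Take $\kappa=e^\Lambda$ and $\gamma\equiv1$. Faults generated by linear systems are exponentially bounded, so $D\le C\Lambda^C$ and (ii) applies.

The earlier theorem also restricts $(\tilde x_i(0),\tilde v_i(0))$ to a parallelogram properly contained in the rectangle (8). Condition (8) cannot be weakened, since it is R0 at $t=0$. On the other hand, the earlier design has constant gains and estimates the faults, and the present design has neither property.

**Remark 4.3 (Information exchange).** Each non-head carriage receives one number, $z_{i(j-1)}$, from the carriage ahead. Between trains, only the gap and the relative velocity are needed. No commands, estimates or health flags are transmitted.

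## 5. Necessity of the Actuation Conditions

Consider one train following a reference of constant speed $\bar v>0$. Let Assumption 2 hold, and let each $\lambda_j$ be identically $0$ or identically $1$. In (i)–(iii) below, the initial state is arbitrary. The commands are arbitrary measurable, locally bounded functions, so they may be chosen with full knowledge of the plant and the faults.

**Theorem 3.** In this setting, the following statements hold.

**(i)** If all actuators are dead, there are constant faults for which R0 and R4 cannot both hold.

**(ii)** If the head actuator is dead, there are bounded faults for which R3 and R4 cannot both hold.

**(iii)** If some actuator is dead, there are constant faults for which R1 and R3 cannot both hold.

**(iv)** Suppose that a causal feedback controller, with no direct access to $\lambda_j$ or $f_j$, achieves R1 and R3 along every solution whenever all $\lambda_j\equiv1$ and the faults are bounded. Then, along any global solution in the situation of (iii), its command to some dead actuator is unbounded.

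*Proof.* Faults that are not specified are set to zero.

(i) Take $f_j=r_jm_j(R_j(0)-1)$ for all $j$, so that $\tau_j\to m_j(R_j(0)-1)$. Suppose that R0 and R4 hold. Then each $v_j$ is bounded and $x_j=\bar vt+O(1)$. The energy $E=\frac12\sum_j m_jv_j^2+\frac12\sum_{j\ge2} a_jy_j^2$ satisfies

$$\dot E=\sum_jv_j\big(\tau_j-m_jR_j(v_j)\big)-\sum_{j\ge2}b_j\dot y_j^2\le-\sum_jm_jv_j+o(1),$$

because $v_j(R_j(v_j)-R_j(0))\ge0$. Hence $E(t)\le-\bar vt\sum_j m_j+o(t)$, which contradicts $E\ge0$.

(ii) Let $\theta(t)=\operatorname{dist}(t,2\mathbb Z)$ and $f_1=\dot\theta+r_1\theta$. This fault is bounded, and $\tau_1-\theta\to0$. Suppose that R3 and R4 hold. By (1) and R4, all $\dot v_j$ and $\ddot v_j$ are bounded. So $|\ddot F_2|\le K$ almost everywhere, for some constant $K$.

Since $v_1\to\bar v$ and $\dot v_1$ is Lipschitz, Barbalat's lemma gives $\dot v_1\to0$. The equation of the head then shows that $F_2-\theta\to-m_1R_1(\bar v)$. For fixed $h\in(0,1]$, it follows that

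$$F_2(2n+h)-2F_2(2n)+F_2(2n-h)\to2h\qquad(n\to\infty).$$

The left side is at most $Kh^2$. This is impossible for small $h$.

(iii) Let actuator $j$ be dead, and take $f_j=r_jm_j(R_j(\bar v)-1)$. R1 and R3 imply that $v_j\to\bar v$ and $F_j,F_{j+1}\to0$. Then (1) gives $\dot v_j\to-1$, which contradicts $v_j\to\bar v$.

(iv) Suppose that the commands to all dead actuators are bounded. For each dead $j$, replace $(\lambda_j,f_j)=(0,f_j)$ by $(1,f_j-\varpi_j)$. The same trajectory now solves the closed loop with all actuators live and with bounded faults. It therefore satisfies R1 and R3, contrary to (iii). ∎

Part (iv) explains why R4 concerns delivered inputs: a bound on the commands to dead actuators, which have no effect on the train, is not attainable by such a controller. Part (ii) shows that the slowly growing effort in Remark 4.1 cannot in general be made bounded.

Theorems 2 and 3 combine as follows.

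**Corollary 1.** Let Assumptions 1–3 and (8) hold, and let the data be bounded. The controller (3), (7) with $\gamma\equiv1$ and $\kappa=e^{\ell t}$, $\ell>0$, gives the following guarantees without knowing which row applies.

| Eventually live actuators in every train | Requirements achieved |
|---|---|
| At least one | R0, R4 |
| At least the head | R0, R2, R3, R4 |
| All | R0, R1, R2, R3, R4 |

Conversely, in the setting of Theorem 3, if the condition of a row fails, then no controller achieves the requirements of that row for all bounded faults.

## 6. Conclusion

Under Assumptions 1–3, one surviving actuator per train is enough to maintain the position and velocity constraints, wherever that actuator is located. For bounded data, a single controller attains each of three levels of performance under the weakest actuation condition possible in the sense of Theorem 3. It uses no plant parameters, fault model or diagnosis.

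The results rely on exact measurements and unsaturated actuators. Exact convergence uses a gain that grows without bound, whereas safety also holds with constant gains. The bounds on forces and coupler deflections are not prescribed in advance, and they may grow quickly with the numbers of carriages and trains. Measurement noise, saturation and bounds uniform in the length of the formation are left open.
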